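# Convergent Cavity Hierarchies for Influence Estimation: submodularity as the exact condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic message passing gives inexpensive upper bounds on activation probabilities in the Independent Cascade (IC) model. Požar and Krész showed that these bounds decrease as messages retain a longer cavity history. Their hierarchy need not approach the true probabilities, and they asked which other models admit such an ordering.

We address both issues. We embed their hierarchy in a two-parameter family of upper bounds, indexed by the history length and by the size of a region that each message solves exactly. The bounds decrease in both parameters and reach the exact marginals at a finite level. If every node is seeded with probability at least $\delta$, regions large enough to hold a ball of radius $r$ give error at most $(1-\delta)^{r+1}$, uniformly over graphs, diffusion strengths, and time horizons.

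These results hold for every general threshold model with submodular rules, including models that have no live-edge representation. This condition is exact: every non-submodular rule violates the upper bound, at all orders, on a small acyclic network.

## Abbreviations

| Abbr. | Meaning | Abbr. | Meaning |
|---|---|---|---|
| IC | Independent Cascade | LT | Linear Threshold |
| DMP | Dynamic Message Passing | NM | Naive Method (DMP of order zero) |

## 1 Introduction

Node-level activation probabilities are basic quantities in influence maximization, epidemic forecasting, and network inference. Computing them is #P-hard even in the IC model [2, 3]. Deterministic approximations are therefore useful, particularly when the sign and size of their error are known.

Dynamic message passing (DMP) never underestimates IC marginals [4, 5]. Požar and Krész [1, Theorem 1] strengthened this statement. If $\hat p^{(h)}_u(t)$ is the estimate obtained by remembering the last $h$ cavity nodes, then

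$$p_u(t)\le\cdots\le\hat p^{(2)}_u(t)\le\hat p^{(1)}_u(t)\le\hat p^{(0)}_u(t).$$

They point out that convergence to $p_u(t)$ does not follow, and that dependence between incoming branches remains uncorrected. They also ask which structural properties produce such an ordering in other models. Their candidates are monotone updates, positive dependence, and monotonicity under removal of routes.

This paper makes the following contributions.

- We refine the hierarchy into one that converges to the exact marginals, with explicit error bounds (Theorem 1). The theorem of [1] is the special case of IC rules and one-node regions. Four-node regions can already remove an error arbitrarily close to one.
- We prove that both hierarchies are valid for all submodular threshold rules, and that no other threshold rule can be admitted (Theorems 1 and 2). This answers the question of [1] for progressive threshold models, and shows that the three candidate properties do not suffice.
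- We derive the bounds from one comparison principle: unfolding a submodular network can only increase activation probabilities (Proposition 1).

Section 2 fixes the model. Section 3 describes the obstacles, the existing methods, and the comparison principle. Section 4 presents the new hierarchy and the main theorems, and Sections 5 and 6 discuss them. Appendices A–C contain all proofs, and Appendix D compares the arguments with earlier work.

## 2 Problem Formulation

### 2.1 Networks and the General Threshold Model

Let $G=(V,E)$ be a finite simple directed graph, and let $N(v)$ be the in-neighborhood of $v$. Each node has a *rule*: a nondecreasing function $f_v:2^{N(v)}\to[0,1]$ with $f_v(\emptyset)=0$. We write $f_v(A)$ for $f_v(A\cap N(v))$, and $A+x$ for $A\cup\{x\}$.

Node $v$ belongs to the seed set $S$ with probability $\pi_v$ and has a threshold $\theta_v$ uniform on $(0,1]$. All these variables are independent. Deterministic seeds correspond to $\pi_v\in\{0,1\}$. The active sets of the general threshold model [2] are

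$$A_0=S,\qquad A_t=S\cup\{v:\theta_v\le f_v(A_{t-1})\}.$$

They increase with $t$. An instance is *submodular* if every rule satisfies

$$f_v(M+x)+f_v(M+y)\ge f_v(M)+f_v(M+x+y)\qquad(x\ne y,\ \ x,y\notin M).$$

The IC model is the case $f_v(A)=1-\prod_{w\in A}(1-p_{wv})$. The LT model, all triggering models, and rules that are concave functions of a nonnegatively weighted sum are also submodular.

Let $F_v(y)=\mathbb E f_v(X)$, where $X$ contains each $w\in N(v)$ independently with probability $y_w$. For IC this is the noisy-OR $1-\prod_w(1-p_{wv}y_w)$.

### 2.2 Marginal and Cavity Activation Probabilities

The quantity of interest is $p_u(t)=\Pr[u\in A_t]$. For a fixed seed set $S$ we denote it by $\sigma_{u,t}(S)$.

A removed node stays inactive forever, and the head of a deleted edge treats its tail as inactive. For $v\notin H$, the *cavity marginal* $p_{v\to H}(t)$ is the marginal of $v$ in $G\setminus H$. It is nonincreasing in $H$.

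Let $B_r(u)$ be the set of nodes with a directed path of length at most $r$ to $u$.

## 3 A Unified View of Cavity Upper Bounds

### 3.1 Higher-Order DMP and Main Challenges

A *history* $H$ is a sequence of at most $h$ distinct nodes, which we also treat as a set. The operator $\tau_h$ keeps the last $h$ entries of a sequence. For $v\notin H$, DMP of order $h$ starts from $\hat p^{(h)}_{v\to H}(0)=\pi_v$ and sets

$$\hat p^{(h)}_{v\to H}(t)=\pi_v+(1-\pi_v)F_v(y),\qquad y_w=\begin{cases}\hat p^{(h)}_{w\to\tau_h(H,v)}(t-1),&w\notin H,\\0,&w\in H.\end{cases}\tag{1}$$

The node estimate $\hat p_u^{(h)}$ uses the empty history. For IC rules, this is the recursion of [1].

The first challenge is that no history length removes the error caused by shared ancestors.

**Example 1.** Take $L$ diamonds, the $i$th consisting of the paths $z_i\to a_i\to y_i$ and $z_i\to b_i\to y_i$. Join them by edges $y_i\to z_{i+1}$, and give all these edges IC probability one. A single seed points to $z_1$ with probability $\varepsilon$.

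The graph is acyclic, so histories exclude nothing, and each diamond squares the estimated probability of remaining inactive. For $u=y_L$, $t\ge3L$, and every $h$,

$$p_u(t)=\varepsilon,\qquad\hat p^{(h)}_u(t)=1-(1-\varepsilon)^{2^L}.$$

The second challenge is that the proof in [1] writes activation as a union of live incoming branches. General submodular rules have no such description. For instance, $f(A)=\min\{|A|,2\}/2$ on three in-neighbors would require all three edges to be live with probability $-1/2$.

### 3.2 Existing Solutions

Karrer and Newman [4] and Lokhov and Saad [5] established the first-order upper bound for epidemic and IC dynamics. Abbe, Kulkarni, and Lee [6] obtained IC bounds from nonbacktracking walks with longer memory, as well as tunable bounds that treat short paths from the seeds exactly.

Neighborhood message passing [7] accounts for short loops by solving a small subgraph around each node. Weis, Hébert-Dufresne, and Young [8] extended it to finite-time IC marginals and assessed it by simulation. Message-passing equations for threshold dynamics are also established [9]. We are not aware of a convergent hierarchy of message-passing upper bounds for general submodular rules.

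### 3.3 Unfoldings

An *unfolding* of an instance on $G$ consists of a finite graph $\tilde G$ and a map $\phi:\tilde V\to V$ that sends the in-neighborhood of each $\tilde v$ bijectively onto $N(\phi(\tilde v))$. Such maps are known as graph fibrations [10]. Each $\tilde v$ inherits the seed probability of $\phi(\tilde v)$, and inherits its rule through the bijection. Different copies of a node have independent seed indicators and thresholds.

**Proposition 1 (Unfolding principle).** *For every unfolding of a submodular instance, every $\tilde u\in\tilde V$, and every $t\ge0$,*

$$p_{\phi(\tilde u)}(t)\le\tilde p_{\tilde u}(t).$$

The proof is in Appendix A. DMP replaces all dependent branches by independent copies. Proposition 1 allows us to replace only some of them and keep the remaining cycles intact.

## 4 New Approximation Methods

### 4.1 Regional Dynamic Message Passing

Fix a node $v\notin H$ and a *region* $R\subseteq V\setminus H$ containing $v$. A *boundary edge* is an edge $e=(w,x)$ with $x\in R$ and $w\notin R\cup H$. Give each boundary edge its own independent input time $T_e\in\{0,1,\dots,\infty\}$, with $\Pr[T_e\le s]=m_e(s)$.

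The *local model* runs on $R$, starting from the seeds in $R$. A node $x\in R$ is active at time $s\ge1$ if it is a seed or if

$$\theta_x\le f_x\big(A_{s-1}\cup\{w:T_{(w,x)}\le s-1\}\big).$$

Let $\Phi^H_{R,v}(m;t)$ be the probability that $v$ is active at time $t$ in this model. It depends only on the values $m_e(s)$ with $s<t$.

Put $H_v=\tau_h(H,v)$, and $H_x=\tau_h(H,v,x)$ for $x\in R\setminus\{v\}$. We define *regional DMP of order $(h,k)$* by

$$\hat p^{(h,k)}_{v\to H}(t)=\min_{\substack{v\in R\subseteq V\setminus H\\|R|\le k}}\Phi^H_{R,v}(m;t),\qquad m_{(w,x)}(s)=\hat p^{(h,k)}_{w\to H_x}(s).\tag{2}$$

At $t=0$ this equals $\pi_v$. A minimum of nondecreasing functions is nondecreasing, so by induction the messages are valid input distributions. The node estimate $\hat p^{(h,k)}_u$ again uses the empty history. For $k=1$, Equation (2) reduces to Equation (1).

**Theorem 1 (Convergent upper-bound hierarchy).** *Consider a submodular instance, a node $u$, and a time $t\ge0$.*

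*(a) For all $h_1\ge h_2\ge0$ and $k_1\ge k_2\ge1$,*

$$p_u(t)\le\hat p^{(h_1,k_1)}_u(t)\le\hat p^{(h_2,k_2)}_u(t)\le\hat p^{(h_2)}_u(t).$$

*(b) Let $r\ge0$, $\delta=\min_{v\in B_r(u)}\pi_v$, and $\rho=\max_{v\in B_r(u)}\sum_{w\in N(v)}f_v(\{w\})$. If $k\ge|B_r(u)|$, then for every $h$,*

$$0\le\hat p^{(h,k)}_u(t)-p_u(t)\le\min\{1-\delta,\rho\}^{\,r+1}.$$

*(c) The estimate $\hat p^{(h,k)}_u(t)$ is exact if $k\ge|B_t(u)|$. It is also exact if $h\ge1$ and deleting the bridges of the underlying simple undirected graph leaves components with at most $k$ nodes.*

The proof is in Appendix B. The minimum in (2) is responsible for the ordering in $k$. The substance of (a) is that no choice of regions, at any depth of the recursion, can push an estimate below the true value.

For $k=1$, the last statement in (c) is the exactness of DMP on trees. In Example 1 it shows that order $(1,4)$ is exact for every $L$, whereas the error of every $\hat p^{(h)}$ tends to $1-\varepsilon$.

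The proof of (b) also covers a seed set that is first sampled with probabilities $\pi_v$ and then given to the method as deterministic input. The expected error is then at most $(1-\delta)^{r+1}$.

### 4.2 Necessity of Submodularity

**Theorem 2.** *Let $f$ be a rule that is not submodular. There is an acyclic instance with deterministic seeds, in which one node $u$ uses $f$ and all other nodes use IC rules, such that*

$$\hat p^{(h,k)}_u(t)\le\hat p^{(h)}_u(t)<p_u(t)\qquad\text{for all }h\ge0,\ k\ge1,\ t\ge3.$$

The proof is in Appendix C. Together, the two theorems give a characterization. For any class of rules containing the IC rules, DMP of a given order is an upper bound on all instances **if and only if every rule in the class is submodular**.

### 4.3 Computational Cost

It suffices to use regions in which every node has a path to $v$ inside the region, since other nodes cannot affect $v$ in the local model.

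Let $g_x(s,A)$ be $F_x$ evaluated at the indicator of $A$ on $R$, at $m_{(w,x)}(s-1)$ on boundary edges, and at zero on $H$. Put $g_x(0,\cdot)=0$. Each node has its own threshold and inputs. Hence, given the past of the region, the inactive nodes activate at time $s$ independently, with probabilities

$$\frac{g_x(s,A_{s-1})-g_x(s-1,A_{s-2})}{1-g_x(s-1,A_{s-2})}.$$

The pairs $(A_{s-1},A_s)$ therefore form a Markov chain with at most $3^k$ states and $4^k$ transitions.

In any history reached by the recursion, each entry lies within distance $k$ of the previous one. For fixed $h$, $k$, and maximum in-degree $\Delta$, all marginals up to time $T$ thus require $O(T|V|)$ arithmetic operations. For IC and LT rules, $F_x$ has a closed form, and the cost is $T|V|^{O(h+k)}$ without any degree restriction.

### 4.4 An Adaptive Variant for the IC Model

When live edges are available, the region can instead be grown by a reverse breadth-first search, as in reverse-reachable sampling [11]. Start a first-in, first-out queue with the triple $(u,0,\emptyset)$. One step removes the first triple $(v,d,H)$ and stops the search if $v$ is a seed. Otherwise, if $d<t$, it appends $(w,d+1,\tau_h(H,v))$ for each undiscovered $w$ with $(w,v)$ live, in a fixed order. The search also stops when the queue is empty.

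Let $M_j=0$ if a seed is found in the first $j$ steps. Otherwise, let $M_j$ be the product of $1-\hat p^{(h)}_{v\to H}(t-d)$ over the triples then in the queue. Define $\bar p^{(h,j)}_u(t)=1-\mathbb EM_j$.

**Proposition 2.** *In the IC model, $\bar p^{(h,j)}_u(t)$ is nonincreasing in $h$ and $j$. It equals $\hat p^{(h)}_u(t)$ for $j=0$ and $p_u(t)$ for $j\ge|V|$. If every $\pi_v\ge\delta$, its error is at most $(1-\delta)^j$.*

The proof is in Appendix C. The expectation is a sum of at most $2^{\Delta j}$ nonzero terms. For fixed $\Delta$ and $\delta>0$, accuracy $\varepsilon$ therefore adds a cost per node that is polynomial in $1/\varepsilon$.

## 5 Discussion

### 5.1 Sources of Approximation Error

The two parameters address different errors. Histories suppress feedback, while regions also retain dependence between branches. Suppressing feedback lowers the estimate for any monotone rule. The effect of discarding dependence has a sign determined by the second differences of the rule.

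Every general threshold model has monotone updates and is monotone under removal of routes. Its activation events are also positively correlated, by Harris' inequality. Theorem 2 shows that these three properties together do not give an upper bound.

### 5.2 Limitations and Future Work

The exponent of $1-\delta$ in Theorem 1(b) can be improved by at most a factor of two. To see this, join $z$ to $u$ by two disjoint paths, each with $r\ge1$ interior nodes. Set all IC probabilities to one and all $\pi_v$ to $\delta\in(0,1)$. With $k=|B_r(u)|=2r+1$, no region contains the whole graph, so every local model counts $z$ twice. For $t>r$ the error is $\delta(1-\delta)^{2r+2}$.

The cost of regional DMP is exponential in the region size, and balls can grow exponentially with their radius. We do not know whether the efficiency of Proposition 2 extends to all submodular rules. Part (b) is uninformative when $\delta=0$ and $\rho\ge1$, although (a) and (c) still apply. We report no experiments and do not treat recurrent dynamics.

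## 6 Conclusion

Within progressive threshold models, submodularity is the exact condition for the cavity hierarchy to give upper bounds. Under the same condition, messages can solve arbitrary regions exactly without losing this guarantee. The resulting hierarchy refines higher-order DMP and decreases to the true activation probabilities.

## Appendix A: Proof of Proposition 1

We use two auxiliary lemmas. The first is a standard sampling inequality [12].

**Lemma 1.** *Let $g$ be nondecreasing and submodular, and let a random set $X\subseteq K$ contain each element of $K$ with probability at least $q$. Then*

$$\mathbb Eg(A\cup X)\ge(1-q)g(A)+q\,g(A\cup K).$$

*Proof.* Enumerate $K=\{y_1,\dots,y_n\}$, and let $c_i\ge0$ be the gain from adding $y_i$ to $A\cup\{y_1,\dots,y_{i-1}\}$. Submodularity gives $g(A\cup X)-g(A)\ge\sum_ic_i\mathbf 1\{y_i\in X\}$. Take expectations and use $\sum_ic_i=g(A\cup K)-g(A)$. ∎

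The second is a finite-horizon form of the theorem of Mossel and Roch [13]. It is a tool rather than a claimed contribution. Their statement concerns the final active set, so we include a proof.

**Lemma 2.** *In a submodular instance, $\sigma=\sigma_{u,t}$ is nondecreasing and submodular.*

*Proof.* Monotonicity follows by using the same thresholds for both seed sets.

*Step 1: signed live edges.* By Möbius inversion, there is a signed measure $\nu_v$ on subsets $Z_v\subseteq N(v)$ such that

$$\nu_v(Z_v\cap M=\emptyset)=1-f_v(M)\qquad\text{for all }M.$$

Its total mass is one. Call an event *simple* if it requires $Z_v$ to miss one given set and to meet each of at most two given sets.

Simple events have nonnegative mass. Indeed, order the nodes, and partition the event according to the first element of $Z_v$ in each set that it must meet. Every nonempty piece requires $Z_v$ to miss some set $M$ and to contain zero, one, or two specified nodes outside $M$. By inclusion–exclusion, its mass is respectively

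$$1-f_v(M),\quad f_v(M+x)-f_v(M),\quad f_v(M+x)+f_v(M+y)-f_v(M)-f_v(M+x+y).$$

All three are nonnegative.

*Step 2: representation of the marginals.* Let $\nu=\prod_v\nu_v$, and let $d$ denote distance in the graph with edges $(w,v)$ for $w\in Z_v$. Fix a chain $S=C_0\subseteq\dots\subseteq C_t$, and put $C_{-1}=\emptyset$. The probability that $A_s=C_s$ for all $s\le t$ is

$$\prod_{s=1}^t\ \prod_{v\in C_s\setminus C_{s-1}}\big[f_v(C_{s-1})-f_v(C_{s-2})\big]\ \prod_{v\notin C_t}\big[1-f_v(C_{t-1})\big].$$

This is also the $\nu$-mass of the event that $\{v:d(S,v)\le s\}=C_s$ for all $s\le t$. Summing over chains gives $\sigma(S)=\nu(d(S,u)\le t)$.

For distinct $x_1,x_2\notin S$, inclusion–exclusion now yields

$$\sigma(S+x_1)+\sigma(S+x_2)-\sigma(S)-\sigma(S+x_1+x_2)=\sum_{a_1,a_2=0}^t\nu(\mathcal E_{a_1,a_2}),$$

where

$$\mathcal E_{a_1,a_2}=\{d(S,u)>t,\ d(x_1,u)=a_1,\ d(x_2,u)=a_2\}.$$

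Fix $a_1,a_2$. It remains to show that $\mathcal E=\mathcal E_{a_1,a_2}$ has nonnegative mass.

*Step 3: the first two arrivals.* We work with numbers in $\frac13\mathbb Z_{\ge0}$. The *class* of a number is its residue modulo one. A set $Y$ *blocks* $y$ if it contains a smaller number in the class of $y$, or two smaller numbers of different classes.

Let $\lambda(Y)$ be the set of elements of $Y$ not blocked by $Y$. It consists of $\min Y$ and the least element of another class, whenever these exist. A *label* is a set of at most two numbers, no two in the same class. For a label $\ell$, inspection of the cases $|\ell|=0,1,2$ gives

$$\lambda(Y)=\ell\iff\ell\subseteq Y\text{ and }\ell\text{ blocks every element of }Y\setminus\ell.\tag{3}$$

Start the sources $S_0=S$, $S_1=\{x_1\}$, and $S_2=\{x_2\}$ at times $b_0=0$ and $b_i=t-a_i+i/3$ for $i=1,2$. Let $Y(v)$ consist of all numbers $b_i+j$ such that there is a walk of length $j\ge0$ from $S_i$ to $v$. Put $L_v=\lambda(Y(v))$. The class of an arrival identifies its source, so

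$$\mathcal E=\big\{L_u=\{t+\tfrac13,\,t+\tfrac23\}\big\}.$$

Let $O_v=\{b_i:v\in S_i\}$. We claim that $(L_v)$ is the unique solution in labels of

$$\ell_v=\lambda\Big(O_v\cup\bigcup_{w\in Z_v}(\ell_w+1)\Big),\qquad v\in V.\tag{4}$$

For $\ell=L$, the set in parentheses is contained in $Y(v)$. It also contains $L_v$. Indeed, if $y\in L_v\setminus O_v$, then $y-1\in Y(w)$ for some $w\in Z_v$. If $Y(w)$ blocked $y-1$, then $Y(v)$ would block $y$, so $y-1\in L_w$. By (3), $L$ solves (4).

For uniqueness, note that membership of $y$ in $\lambda(Y)$ depends only on $Y\cap[0,y]$. Induction on the integer $s$ then shows that any two solutions agree on $[0,s)$.

*Step 4: positivity.* Fix labels $(\ell_v)$. By Step 3, the event $\{L=\ell\}$ is the intersection of the conditions (4), one for each $Z_v$. By (3), the condition at $v$ says that:

- $\ell_v$ blocks every element of $O_v\setminus\ell_v$, which does not involve $Z_v$;
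- for each $y\in\ell_v\setminus O_v$, the set $Z_v$ meets $\{w:y-1\in\ell_w\}$;
- $Z_v$ contains no $w$ for which some element of $(\ell_w+1)\setminus\ell_v$ is not blocked by $\ell_v$.

This condition is impossible or simple, so $\nu(L=\ell)\ge0$. Since $\mathcal E$ is a finite disjoint union of such events, $\nu(\mathcal E)\ge0$. ∎

*Proof of Proposition 1.* We use induction on $t$, simultaneously for all submodular instances and their unfoldings. Put $u=\phi(\tilde u)$. At $t=0$, both sides equal $\pi_u$.

Let $t\ge1$. By Lemma 2, $\tilde\sigma_{\tilde u,t}$ is nondecreasing and submodular. Replace the independent seed indicators in one fiber $\phi^{-1}(v)$ by a single shared indicator of mean $\pi_v$. By Lemma 1, applied conditionally on the other fibers, this cannot increase the activation probability of $\tilde u$. Treating the fibers in turn gives

$$\tilde p_{\tilde u}(t)\ge\mathbb E\,\tilde\sigma_{\tilde u,t}(\phi^{-1}(S)).\tag{5}$$

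Now fix $S$. Define a new instance on $G$ by $\pi'_v=1$ for $v\in S$, by $\pi'_v=f_v(S)$ for $v\notin S$, and by

$$f'_v(A)=\frac{f_v(A\cup S)-f_v(S)}{1-f_v(S)},$$

with $f'_v=0$ if $f_v(S)=1$. This instance is submodular.

In the process started from $S$, nodes belong to $A_1$ independently with probabilities $\pi'_v$. Given $A_1$, the rescaled thresholds $(\theta_v-f_v(S))/(1-f_v(S))$ of the remaining nodes are independent and uniform. Hence $(A_{s+1})_{s\ge0}$ has the law of the new instance.

Apply the same construction to $\tilde G$ with seed set $\phi^{-1}(S)$. Since $\phi$ is bijective on in-neighborhoods, the result is the unfolding of the new instance along $\phi$. The induction hypothesis gives

$$\sigma_{u,t}(S)=p'_u(t-1)\le\tilde p'_{\tilde u}(t-1)=\tilde\sigma_{\tilde u,t}(\phi^{-1}(S)).$$

Average over $S$ and apply (5). ∎

## Appendix B: Proof of Theorem 1

We repeatedly use the following monotonicity. Removing nodes or inputs from a local model, or decreasing the functions $m_e$, cannot increase $\Phi$. This follows by keeping the same seeds and thresholds and coupling the input times through their quantiles. It does not require submodularity.

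**Lemma 3.** *Suppose $x\notin W$ and every edge leaving $W$ ends at $x$. Deleting any edges from $x$ into $W$ changes no activation time outside $W$.*

*Proof.* Use the same seeds and thresholds. The two processes agree up to and including the activation time of $x$. Afterwards $x$ is active in both, and no other node outside $W$ has an in-neighbor in $W$. ∎

**Lemma 4 (Region inequality).** *In a submodular instance, for all $v\in R\subseteq V\setminus H$,*

$$p_{v\to H}(t)\le\Phi^H_{R,v}(m^*;t),\qquad m^*_{(w,x)}(s)=p_{w\to H\cup\{v,x\}}(s).$$

*Proof.* The instance $G\setminus H$ is submodular, so we may assume $H=\emptyset$. We build an unfolding from $R$ and, for each boundary edge $e=(w,x)$, a private set of copies

$$W_e=\{(y,e):y\in V\setminus\{v,x\}\}.$$

In-neighborhoods are assigned as follows.

- A node $x\in R$ keeps its in-neighbors in $R$. Each $w\in N(x)\setminus R$ is replaced by $(w,(w,x))$.
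- For $e=(w,x)$, a copy $(y,e)$ has one in-neighbor for each $z\in N(y)$. This is the node $z\in R$ if $z\in\{v,x\}$, and $(z,e)$ otherwise.

Projection to $V$ is bijective on every in-neighborhood. Proposition 1 therefore gives $p_v(t)\le\tilde p_v(t)$.

Delete the edges from $v$ into the sets $W_e$. By Lemma 3 with $W=\tilde V\setminus\{v\}$, this preserves the activation time of $v$. Next, for each $e=(w,x)$, delete the edges from $x$ into $W_e$. The only edge leaving $W_e$ ends at $x$, so Lemma 3 applies again.

The sets $W_e$ now evolve as independent copies of the instances $G\setminus\{v,x\}$. Each affects $R$ only through the activation time of $(w,e)$. This is the local model with inputs $m^*$. ∎

**Proof of (a).** We first show, by induction on $t$, that

$$p_{v\to H}(t)\le\hat p^{(h,k)}_{v\to H}(t).\tag{6}$$

Equality holds at $t=0$. Since $H_x\subseteq H\cup\{v,x\}$, for $s<t$ we have

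$$m^*_{(w,x)}(s)\le p_{w\to H_x}(s)\le\hat p^{(h,k)}_{w\to H_x}(s).$$

By Lemma 4 and monotonicity, every term of the minimum in (2) is at least $p_{v\to H}(t)$. This proves (6).

Next we show, again by induction on $t$, that

$$\hat p^{(h_1,k_1)}_{v\to H}(t)\le\hat p^{(h_2,k_2)}_{v\to H'}(t),\qquad H'=\tau_{h_2}(H).\tag{7}$$

Equality holds at $t=0$. Let $R'$ attain the minimum on the right, and put $R=R'\setminus H$. This region is admissible on the left.

Since $R'\cup H'\subseteq R\cup H$, every boundary edge $(w,x)$ of $R$ is also a boundary edge of $R'$. Its two histories satisfy $H'_x=\tau_{h_2}(H_x)$. By induction, its input function on the left is no larger than on the right. The left local model is thus obtained from the right one by removals and by decreasing inputs, which proves (7).

Taking empty histories in (6) and (7) gives (a), whose last inequality is the comparison with $k=1$. Note that (7) holds without submodularity.

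**Proof of (b).** Write $\sigma=\sigma_{u,t}$. Let $\Gamma_j$ be the set of nodes whose directed distance to $u$ is $j$, and let $S_{<j}$ be the set of seeds at smaller distance. Define

$$\varepsilon_j=\mathbb E\big[\sigma(S_{<j}\cup\Gamma_j)-\sigma(S_{<j})\big],$$

so that $\varepsilon_0=1$.

Choose $R=B_r(u)$ in (2), and make every input active at time zero. All boundary edges start in $\Gamma_{r+1}$, so

$$\hat p^{(h,k)}_u(t)\le\mathbb E\,\sigma(S_{<r+1}\cup\Gamma_{r+1}).$$

Since $p_u(t)\ge\mathbb E\sigma(S_{<r+1})$, we obtain

$$\hat p^{(h,k)}_u(t)-p_u(t)\le\varepsilon_{r+1}.\tag{8}$$

Applying (8) to each deterministic seed set and averaging gives the same bound for the sampled seed sets of Section 4.1.

When all of $\Gamma_j$ is seeded, more distant seeds cannot affect $u$. Hence

$$\sigma(S_{<j+1}\cup\Gamma_{j+1})\le\sigma(S_{<j}\cup\Gamma_j\cup\Gamma_{j+1})=\sigma(S_{<j}\cup\Gamma_j).$$

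For $j\le r$, Lemmas 1 and 2, applied conditionally on $S_{<j}$, give

$$\mathbb E\sigma(S_{<j+1})\ge\mathbb E\sigma(S_{<j})+\delta\varepsilon_j.$$

Combining the two displays yields $\varepsilon_{j+1}\le(1-\delta)\varepsilon_j$. Therefore $\varepsilon_{r+1}\le(1-\delta)^{r+1}$.

For the remaining bound we may assume $\rho<1$. Lemma 2 gives $\varepsilon_{r+1}\le\sigma(\Gamma_{r+1})$. By (a), this is at most the NM estimate for the deterministic seed set $\Gamma_{r+1}$.

Submodularity implies $F_v(y)\le\sum_wf_v(\{w\})y_w$, and the in-neighbors of $\Gamma_j$ lie in $B_{j+1}(u)$. By induction on time, the NM estimate at every $v\in\Gamma_j$ with $j\le r$ is at most $\rho^{r+1-j}$. Taking $j=0$ proves (b).

**Proof of (c).** Seeds outside $B_t(u)$ cannot affect $u$ by time $t$. Thus $\varepsilon_{t+1}=0$, and (8) proves the first statement.

For the second, call a pair $(v,H)$ *separated* if $H$ is empty, or if the last entry of $H$ is joined to $v$ by a bridge and all of $H$ lies across that bridge from $v$. We prove equality in (6) for all separated pairs by induction on $t$. The case $t=0$ is immediate.

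Let $R$ be the component of $v$ after all bridges are deleted. Then $|R|\le k$ and $R\cap H=\emptyset$. Each boundary edge $e=(w,x)$ crosses a bridge. Let $W_e$ be the side of that bridge containing $w$. The sets $W_e$ are pairwise disjoint and avoid $R\cup H$.

Since $h\ge1$, the pair $(w,H_x)$ is separated. By induction, its message at times $s<t$ is the exact marginal of $w$ in the instance restricted to $W_e$.

By Lemma 3, deleting the reverse edges $(x,w)$, where present, changes no activation time in $R$. After these deletions, the process on $R$ in $G\setminus H$ is precisely the local model used in (2). One term of the minimum therefore equals $p_{v\to H}(t)$, and (6) gives equality. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Let $N$ be the ground set of $f$. Choose $M\subseteq N$ and distinct $a,b\in N\setminus M$ such that

$$\gamma=f(M)+f(M+a+b)-f(M+a)-f(M+b)>0.$$

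Give $u$ the in-neighborhood $N$ and the rule $f$. Add nodes $s$ and $z$, an IC edge $s\to z$ of probability $1/2$, and IC edges $z\to a$ and $z\to b$ of probability one. The seed set is $M+s$.

The nodes $a$ and $b$ activate together with probability $1/2$, whereas (1) treats them as independent. For $t\ge3$ and every $h$,

$$p_u(t)=\frac{f(M)+f(M+a+b)}2,$$

$$\hat p^{(h)}_u(t)=\frac{f(M)+f(M+a)+f(M+b)+f(M+a+b)}4=p_u(t)-\frac\gamma4.$$

The inequality $\hat p^{(h,k)}_u(t)\le\hat p^{(h)}_u(t)$ follows from (7). ∎

*Proof of Proposition 2.* The case $j=0$ holds by definition. A step that processes $(v,d,H)$ examines only previously unexamined variables. If $d<t$, it replaces the factor $1-\hat p^{(h)}_{v\to H}(t-d)$ by a factor with conditional mean

$$(1-\pi_v)\prod_{w\in N(v)\text{ undiscovered}}\Big[1-p_{wv}\,\hat p^{(h)}_{w\to\tau_h(H,v)}(t-d-1)\Big].$$

All nodes of $H$ are already discovered, so by (1) this mean is at least the old factor. If $d=t$, both equal $1-\pi_v$. Hence $\mathbb EM_j$ is nondecreasing in $j$.

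The search ends within $|V|$ steps. It finds a seed exactly when one lies within live distance $t$ of $u$, so $M_{|V|}=\mathbf 1\{u\notin A_t\}$. Moreover, $M_j\ne M_{|V|}$ requires $j$ steps that find no seed, an event of probability at most $(1-\delta)^j$.

Finally, the search tree does not depend on $h$. Monotonicity in $h$ therefore follows from (7) with $k_1=k_2=1$. ∎

## Appendix D: Relation to Earlier Hierarchies and Comparison Inequalities

**Finite-history bounds.** Truncated histories, and the induction that orders them, come from Požar and Krész [1]. Abbe et al. [6] give a related nonbacktracking construction. Inequality (7) adapts that induction to regions. Lemma 4 replaces the one-node Harris inequality of [1].

**Neighborhood message passing.** Solving a subgraph with independent external messages is the idea of [7, 8]. Our recursion assigns a separate input to each boundary edge and adds only $v$ and the receiving node to its history. These choices are what allow the unfolding in Lemma 4, and hence a guaranteed bound for arbitrary overlapping regions.

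**Coverings and independent copies.** For percolation, the comparison between a graph and its quotient appears in Benjamini and Schramm [14]. The IC case of Proposition 1 is a finite-horizon version of that principle. Related inequalities concern independent copies of variables in Boolean formulas [15] and covers of log-supermodular graphical models [16]. Proposition 1 treats threshold dynamics with feedback, for which no live-edge cluster is available to explore.

**Supermodular order.** Associated random vectors dominate their independent versions in the supermodular order [17]. This offers another route to Lemma 4 for one-node regions. It does not apply directly to larger regions, whose true inputs depend on the randomness inside the region.

**Local-to-global submodularity.** Mossel and Roch [13] proved submodularity of the final spread, and Chen [18] recently extended their theorem to differences of every order. The weights in Lemma 2 are triggering-set weights that are allowed to be negative. Salek et al. [19] characterized the rules for which they are nonnegative, and the triggering viewpoint also informs [18].
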